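# Limits of Semidefinite Formulations for Two-Stage Robust Lot-Sizing under Ball Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how closely semidefinite programs can approximate, from the safe side, the fully adjustable two-stage lot-sizing problem with $n$ stores and a ball uncertainty set. We first consider formulations that cover all directed networks at once, the network entering through upper bounds on the shipments. Here affine decision rules lose a factor of order $n^{1/2}$, whereas a known compact linear program loses at most $n^{1/4}$. We prove that the exponent $1/4$ is optimal: for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, every such semidefinite formulation of size at most $2^{n^\delta}$ loses more than $n^{1/4-\varepsilon}$. We then give explicit directed networks on which even a formulation designed for that one network must have size above $2^{n^\delta}$ or lose more than $n^{1/16-\varepsilon}$. Neither bound relies on a complexity assumption.

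## 1 Introduction

Farkas' lemma converts the validity of a linear inequality into the existence of a certificate, and robust optimization owes much of its tractability to certificates of small size. Chuong and Jeyakumar [1] gave semidefinite certificates for linear systems with affinely adjustable variables and derived exact dual semidefinite programs (SDPs) for affinely adjustable robust linear programs. Their application was lot-sizing on a network [2] under a ball uncertainty set.

However, their dual is exact only after the shipments have been restricted by a decision rule, and in the lot-sizing model of [1] that rule is constant. Compared with the fully adjustable problem on $n$ stores, constant and affine rules can lose a factor of order $\sqrt n$ (see Example 3.1 and also [3]). Quadratic rules also lead to SDPs [4]. The best guarantee we know of is $O(n^{1/4})$, obtained by Ben-Tal, El Housni and Goyal [5] from a dominating simplex. The lower bounds in [3,5] concern particular classes of policies, so they leave open whether some other small SDP is much better, or even exact.

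We answer this question with two results.

(i) For formulations in which the stocks and the upper bounds on shipments are variables, no SDP of size $2^{n^\delta}$ achieves the factor $n^{1/4-\varepsilon}$, where $\delta=\delta(\varepsilon)>0$ and $n$ is large (Theorem 3.1). Since a compact linear program achieves $n^{1/4}$, this determines the optimal exponent.

(ii) If the formulation may depend arbitrarily on the network, then a polynomial loss remains. On an explicit family of networks, no SDP of size $2^{n^\delta}$ achieves the factor $n^{1/16-\varepsilon}$ (Theorem 4.1). We do not claim that this exponent is sharp.

Both results use directed networks, that is, asymmetric transport costs. They bound the size of formulations, not the running time of algorithms.

Our method combines several earlier ideas. The passage from a formulation to a bounded matrix factorization follows [6,7]; see also [8]. We test this factorization against a truncated likelihood ratio. This is the pseudo-calibration of [9], which Brown-Cohen and Raghavendra [10] used against linear formulations of random constraint satisfaction problems. To handle matrices, we adapt a square-root recursion of Kothari and Lin [11]. The sizes in our random instances are suggested by the log-density thresholds for dense subgraphs and minimum unions [12,13].

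Two features of lot-sizing call for further work. First, every supplier has an uncertain demand of its own, so the hard network has to hide a deficient set of stores at many scales simultaneously. Second, the resampling noise of [11] would create lanes into that set and remove its deficiency. We therefore use random deletion instead.

Section 2 proves the obstruction that underlies both results. Section 3 establishes the exponent $1/4$, Section 4 treats a fixed network, and Section 5 lists the remaining questions.

## 2 An Obstruction to Small Farkas Certificates

We begin with notation. A set $\mathcal S$ in a Euclidean space has a *semidefinite representation of size $N$* if
$$\mathcal S=\{p:\ \exists w,\ A(p,w)\succeq0\}$$
for an affine map $A$ into the symmetric $(N\times N)$ matrices. The coefficients and the number of auxiliary variables are arbitrary. Linear and second-order cone constraints are included as diagonal blocks.

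Let $\mathcal A$ be a finite set of *slots*, and let $h=(h_a)_{a\in\mathcal A}$ be uniformly distributed on a product $H=\prod_a\Omega_a$ of finite sets. The norms $\|f\|_p$ of functions on $H$ refer to this distribution. Write $\mathbb E_a$ for averaging over $h_a$. Every $f$ has the orthogonal decomposition
$$f=\sum_{D\subseteq\mathcal A}f_D,\qquad f_D:=\prod_{a\in D}(\mathrm{Id}-\mathbb E_a)\prod_{a\notin D}\mathbb E_a\,f .$$
It has *degree at most $d$* if $f_D=0$ whenever $|D|>d$. Equivalently, $f$ is a sum of functions of at most $d$ coordinates each. Hence the degree of a product is at most the sum of the degrees. For $z\in\mathbb C$, put
$$T_zf:=\sum_Dz^{|D|}f_D=\prod_a\big(\mathbb E_a+z(\mathrm{Id}-\mathbb E_a)\big)f .$$
For $z\in[0,1]$, this operator does not increase $\|\cdot\|_\infty$.

Fix an integer $\ell\ge20$ and set $d:=2\ell^{42}$. Let $J\subseteq\mathcal A$ retain each slot with probability $e^{-1/\ell}$, independently of the other slots and of $h$. We observe only the partial assignment $\omega:=(J,h_J)$.

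Finally, let $b,b'$ be independent and uniform on a finite set $\mathcal B$. Suppose that each $b$ specifies non-empty sets $\Omega_a^b\subseteq\Omega_a$, and define
$$\psi_a^b:=\frac{|\Omega_a|}{|\Omega_a^b|}\mathbf 1_{\Omega_a^b},\qquad \theta_a(b,b'):=\mathbb E_a\big[\psi_a^b\psi_a^{b'}\big]-1,\qquad \nu(\omega,b):=\big|\{a\in J:\ h_a\notin\Omega_a^b\}\big| .$$

**Theorem 2.1 (Obstruction to small certificates)** *There is an absolute constant $\ell_0$ such that the following holds for $\ell\ge\ell_0$. Let $\mathcal S$ have a semidefinite representation of size $N$, and let $\varphi_b$, $b\in\mathcal B$, be affine functions that are non-negative on $\mathcal S$. Let $p(\omega)$ be points and $\lambda>0$ a number such that:*

(a) $\varphi_b(p(\omega))=\lambda\,\nu(\omega,b)-1$ *for all $\omega$ and $b$;*

(b) $\displaystyle \mathbb E_{b,b'}\sum_{|D|\le d}\prod_{a\in D}|\theta_a(b,b')|\le4$*;*

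(c) *each of $N$, $\lambda$ and $\sum_a|\Omega_a|$ is at most $2^{\ell/10}$.*

*Then $\mathbb P\big(p(\omega)\notin\mathcal S\big)>2^{-\ell}$.*

The proof rests on two approximation lemmas. The first uses analytic continuation of $T_z$, in the spirit of Mendel and Naor [14].

**Lemma 2.1** *Let $g:H\to[-1,1]$ satisfy $\sum_De^{|D|/\ell^2}\|g_D\|_2^2\le1$. Then there is a real function $P$ of degree at most $\ell^{42}$ with $\|g-P\|_4\le2^{1-\ell}$.*

**Proof** **(Finding a region of contractivity)** For $\alpha,w\in\mathbb C$, we have
$$|\alpha+w|^4=|\alpha|^4+4|\alpha|^2\operatorname{Re}(\bar\alpha w)+q(w),\qquad q(w):=2|\alpha|^2|w|^2+\big(2\operatorname{Re}(\bar\alpha w)+|w|^2\big)^2 .$$
The inequality $(r\pm s)^2\le2r^2+2s^2$ gives $|w|^4\le4q(w)$ and $q(w)\le10|\alpha|^2|w|^2+2|w|^4$. Also, $|\alpha|^2|w|^2\le q(w)/2$. Hence
$$q(zw)\le13|z|^2q(w)\le q(w)\quad\text{for }|z|\le1/4.$$
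Taking $w$ to be a random variable of mean zero, we see that $\mathbb E_a+z(\mathrm{Id}-\mathbb E_a)$ is a contraction of complex $L_4$ for $|z|\le1/4$.

This operator is affine in $z$ and is the identity at $z=1$. It is therefore a contraction on $\Delta:=\operatorname{conv}(\{|z|\le1/4\}\cup\{1\})$, and so is the product $T_z$.

The function $\chi(\zeta):=1-(1-\zeta)^{1/10}$ maps the open unit disc into $\Delta$. Indeed, $(1-\zeta)^{1/10}=s\,2^{1/10}e^{i\vartheta}$ with $s\in[0,1]$ and $|\vartheta|\le\pi/20$, and
$$|1-2^{1/10}e^{i\vartheta}|\le2^{1/10}-1+\pi/20<1/4.$$
For real $f$, expand
$$T_{\chi(\zeta)}f=\sum_{k\ge0}\zeta^kf^{(k)}. \tag{1}$$
Cauchy's estimate gives $\|f^{(k)}\|_4\le\|f\|_4$. Since $\chi(0)=0$ and $\chi$ has real Taylor coefficients, $f^{(k)}$ is real and has degree at most $k$.

**(Truncating the expansion)** Let $z_0:=1-\ell^{-4}$ and $\tilde g:=(\mathrm{Id}-T_{z_0})^\ell g$. Then $\|\tilde g\|_\infty\le2^\ell$. Since $1-z_0^j\le j\ell^{-4}$,
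$$\|\tilde g\|_2^2\le\max_{j\ge0}\,(j\ell^{-4})^{2\ell}e^{-j/\ell^2}=\Big(\frac{2}{e\ell}\Big)^{2\ell}\le 8^{-2\ell}.$$
Thus $\|\tilde g\|_4\le(\|\tilde g\|_2\|\tilde g\|_\infty)^{1/2}\le2^{-\ell}$.

By the binomial formula, $g-\tilde g=T_{z_0}f$ for a real $f$ with $\|f\|_\infty\le2^\ell$. We have $z_0=\chi(\zeta_0)$ for $\zeta_0:=1-\ell^{-40}$. Let $P$ be the sum of the terms of (1) with $k\le\ell^{42}$, evaluated at $\zeta_0$. Then
$$\|T_{z_0}f-P\|_4\le2^\ell\ell^{40}e^{-\ell^2}\le2^{-\ell},$$
and the lemma follows. □

The second lemma uses the recursion of [11], with deletion in place of resampling.

**Lemma 2.2** *Let $F(\omega)$ be symmetric $(N\times N)$ matrices with $0\preceq F(\omega)\preceq I$. Then there is a matrix function $\Pi$ on $H$, with entries of degree at most $d$, such that $\Pi(h)\succeq0$ for every $h$ and each entry of $\mathbb E_JF(J,h_J)-\Pi(h)$ has $L_2$-norm at most $7\ell N2^{-\ell}$.*

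**Proof** Put $\sigma:=e^{-1/\ell^2}$. For a function $X$ of partial assignments, let $(KX)(J,h_J):=\mathbb E_{J'}X(J',h_{J'})$, where $J'$ retains each element of $J$ independently with probability $\sigma$. Then $\mathbb E_JF(J,h_J)=(K^\ell F)(\mathcal A,h)$. Define
$$F_0:=F,\qquad W_i:=K\big(F_{i-1}^{1/2}\big),\qquad F_i:=KF_{i-1}-W_i^2,\qquad i=1,\ldots,\ell .$$
A random symmetric matrix $X$ with $0\preceq X\preceq cI$ satisfies
$$0\preceq\mathbb EX^2-(\mathbb EX)^2\preceq\mathbb E\big(X-\tfrac c2I\big)^2\preceq\tfrac{c^2}4I.$$
By induction, $0\preceq F_i\preceq4^{-i}I$, so the recursion is well defined. It telescopes to
$$K^\ell F=F_\ell+\sum_{i=1}^\ell K^{\ell-i}\big(W_i^2\big). \tag{2}$$

Fix $i$ and a set $J_0\subseteq\mathcal A$, and let $g(h)$ be an entry of $W_i(J_0,h_{J_0})$. Then $g=\mathbb E_{J'}g^{J'}$, where $|g^{J'}|\le1$ and $g^{J'}$ depends only on $h_{J'}$. The component $g_D^{J'}$ vanishes unless $D\subseteq J'$, so the Cauchy–Schwarz inequality yields
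$$\|g_D\|_2^2\le\sigma^{|D|}\,\mathbb E_{J'}\|g_D^{J'}\|_2^2 .$$
Dividing by $\sigma^{|D|}$ and summing over $D$, we see that Lemma 2.1 applies to $g$.

Let $P_{i,J_0}(h)$ be the matrix of the resulting approximants. By Hölder's inequality, each entry of $W_i(J_0,h_{J_0})^2-P_{i,J_0}P_{i,J_0}^\top$ has $L_2$-norm at most $6N2^{-\ell}$.

At $(\mathcal A,h)$, the $i$th summand of (2) is an average of $W_i(J_0,h_{J_0})^2$ over $J_0$, with weights independent of $h$. Replace each of these squares by $P_{i,J_0}P_{i,J_0}^\top$ and discard $F_\ell$. The resulting $\Pi$ is positive semidefinite and has degree at most $d$. Its entrywise error is at most $6\ell N2^{-\ell}+4^{-\ell}$. □

*Proof of Theorem 2.1* Put $R:=2^{\ell/10}$ and $\mathcal G:=\{\omega:p(\omega)\in\mathcal S\}$. Suppose, on the contrary, that $\mathbb P(\omega\notin\mathcal G)\le2^{-\ell}$.

**(Applying the semidefinite Farkas lemma)** Append a diagonal entry $1$ to the matrix map $A$ representing $\mathcal S$. For $\omega\in\mathcal G$, choose $\xi(\omega)=(p(\omega),w(\omega))$ with $A(\xi(\omega))\succeq0$. Restrict $A$ to the affine hull of these finitely many points, and remove the common kernel of the matrices $A(\xi(\omega))$. The resulting map has order $N'\le N+1\le 2R$ and is positive definite at the barycenter of the points.

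Let $\bar\xi$ maximize $\det A$ over their convex hull. After a congruence, $A(\bar\xi)=I$. Differentiating $\log\det A$ at $\bar\xi$ in the direction of $\xi(\omega)$ gives $\operatorname{tr}A(\xi(\omega))\le N'$.

We now use the semidefinite Farkas lemma [15]: if $A(\xi)\succeq0$ is strictly feasible, then every affine function that is non-negative on its solution set equals $\operatorname{tr}(BA(\xi))+\beta$ for some $B\succeq0$ and $\beta\ge0$. Apply it to $\varphi_b$, and absorb $\beta$ into $B$ by means of the appended entry. Evaluating at $\bar\xi$ gives $\operatorname{tr}B\le\lambda|\mathcal A|\le R^2$.

Set $B_b:=N'B$. Set $F(\omega):=A(\xi(\omega))/N'$ for $\omega\in\mathcal G$, and $F(\omega):=0$ otherwise. Then $0\preceq F(\omega)\preceq I$, the entries of $B_b\succeq0$ are at most $N'R^2$ in absolute value, and
$$\lambda\nu(\omega,b)-1=\operatorname{tr}\big(F(\omega)B_b\big)+\mathbf 1_{\{\omega\notin\mathcal G\}}\big(\lambda\nu(\omega,b)-1\big). \tag{3}$$

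**(Constructing a test functional)** Let
$$\Psi_b(h):=\sum_{|D|\le d}\prod_{a\in D}\big(\psi_a^b(h_a)-1\big),\qquad\mathcal L(\Phi):=\mathbb E_b\mathbb E_h\big[\Psi_b(h)\Phi(h,b)\big].$$
The function $\Psi_b$ is the orthogonal projection of the density $\prod_a\psi_a^b$ onto the functions of degree at most $d$. Consequently, if every $\Phi(\cdot,b)$ has degree at most $d$, then
$$\mathcal L(\Phi)=\mathbb E_b\,\mathbb E_h\big[\Phi(h,b)\,\big|\,h_a\in\Omega_a^b\text{ for all }a\big]. \tag{4}$$
Moreover, $\mathbb E_h[\Psi_b\Psi_{b'}]=\sum_{|D|\le d}\prod_{a\in D}\theta_a(b,b')$. So (b) gives $\|\mathbb E_b[g(b)\Psi_b]\|_2\le2\max|g|$ for every $g:\mathcal B\to\mathbb R$. Hence, for every $f:H\to\mathbb R$,
$$\big|\mathcal L\big(f(h)g(b)\big)\big|\le2\|f\|_2\max|g|. \tag{5}$$

**(Evaluating both sides)** Average (3) over $J$ and apply $\mathcal L$. The averaged left-hand side has degree at most one, and it equals $-1$ whenever $h_a\in\Omega_a^b$ for all $a$. By (4), we obtain $-1$.

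On the right-hand side, take $\Pi$ from Lemma 2.2. By (4), $\mathcal L(\operatorname{tr}(\Pi B_b))\ge0$. By (5), replacing $\mathbb E_JF$ by $\Pi$ changes the value by at most
$$N'^2\cdot2\cdot7\ell N'2^{-\ell}\cdot N'R^2\le224\,\ell R^62^{-\ell}.$$
For the last term of (3), write
$$\nu(\omega,b)=\sum_a\sum_{v\in\Omega_a}\mathbf 1_{\{a\in J,\,h_a=v\}}\mathbf 1_{\{v\notin\Omega_a^b\}}.$$
As $\|\mathbb E_J\mathbf 1_{\{\omega\notin\mathcal G\}}\|_2\le2^{-\ell/2}$, inequality (5) bounds the contribution of this term by $2(R^2+1)2^{-\ell/2}$ in absolute value. Altogether,
$$-1\ge-224\,\ell R^62^{-\ell}-2(R^2+1)2^{-\ell/2},$$
which is false for large $\ell$. □

## 3 The Optimal Exponent for Two-Stage Lot-Sizing Problems

In this section, we apply Theorem 2.1 to lot-sizing. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. A stock $x\ge0$ is placed before the demand $u\in\mathbb B$ is known. Shipments $y_{ij}\ge0$ on the lanes $(i,j)$, $i\ne j$, are chosen afterwards so that
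$$u_i-x_i\le\sum_jy_{ji}-\sum_jy_{ij},\qquad i=1,\ldots,n. \tag{6}$$
With storage costs $c$, transport costs $\tau$ and capacities $M$, the fully adjustable problem of [1, Sect. 4] is
$$\inf\Big\{c^\top x+t:\ 0\le x\le M,\ \ \forall u\in\mathbb B\ \exists y\ge0\text{ satisfying (6) and }\sum_{i,j}\tau_{ij}y_{ij}\le t\Big\}. \tag{UL}$$

To describe all networks at once, we introduce shipment bounds $Y=(Y_{ij})_{i\neq j}\ge0$. The pair $(x,Y)$ *serves* $u$ if (6) has a solution with $0\le y\le Y$. Write $x(Z):=\sum_{i\in Z}x_i$. By Gale's theorem [16], $(x,Y)$ serves $u$ exactly when every set $Z$ of stores satisfies
$$u(Z)\le\kappa_Z(x,Y):=x(Z)+\sum_{i\notin Z,\,j\in Z}Y_{ij}.$$
The pairs that serve all of $\mathbb B$ therefore form the polyhedron
$$\mathcal R_n:=\big\{(x,Y)\ge0:\ \kappa_Z(x,Y)\ge\sqrt{|Z|}\ \text{ for all }Z\big\}.$$

For a set $L$ of lanes, call $Z$ *closed* if no lane of $L$ enters it from outside. The stocks that meet every demand using only $L$ form the polyhedron
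$$\mathcal P(L):=\big\{x\ge0:\ x(Z)\ge\sqrt{|Z|}\text{ for all closed }Z\big\}=\big\{x:\ (x,\sqrt n\,\mathbf 1_L)\in\mathcal R_n\big\}.$$
If $\tau=0$ on $L$ and $\tau=1$ elsewhere, then the slice $t=0$ of the feasible set of (UL) is $\{x\in\mathcal P(L):x\le M\}$.

A *safe approximation* of $\mathcal R_n$ is a subset $\mathcal S\subseteq\mathcal R_n$. It *achieves the factor* $\Gamma\ge1$ if $\Gamma\mathcal R_n\subseteq\mathcal S$. We use the same terms for $\mathcal P(L)$.

**Example 3.1 (Constant and affine rules)** A constant rule accepts the pairs that serve the all-ones vector, so it achieves the factor $\sqrt n$.

Affine rules do no better in order. Place the stock $\sqrt n$ at store $1$, let $Y_{1j}=1$ for $j>1$, and set all other entries of $(x,Y)$ to zero. This pair lies in $\mathcal R_n$. An affine rule for $\Gamma(x,Y)$ satisfies $y_{1j}(u)\ge\max\{0,u_j\}$. Averaging over $u=\pm e_j$ gives $y_{1j}(0)\ge1/2$. Inequality (6) at store $1$ and $u=0$ then forces $\Gamma\ge(n-1)/(2\sqrt n)$.

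The case $k=1$ of the next proposition is the dominating simplex of [5].

**Proposition 3.1 (Linear safe approximations)** *For $1\le k\le n$, the factor $(n/k)^{1/4}$ is achieved by a safe approximation of $\mathcal R_n$ that is the projection of a system of $O(n^{k+2})$ linear inequalities.*

**Proof** Put $\Gamma:=(n/k)^{1/4}$. Let $\mathcal S$ consist of the pairs that serve $\Gamma\mathbf 1_C/\sqrt{|C|}$ for every set $C$ of stores with $1\le|C|\le k$ or $|C|=n$. Using one shipment vector for each $C$ gives the stated size, and clearly $\Gamma\mathcal R_n\subseteq\mathcal S$.

Let $(x,Y)\in\mathcal S$. If $1\le|Z|\le k$, then the choice $C=Z$ gives $\kappa_Z\ge\sqrt{|Z|}$. If $|Z|>k$, then $\kappa_Z\ge\Gamma\sqrt k$ and $\kappa_Z\ge\Gamma|Z|/\sqrt n$. The product of these two inequalities is $\kappa_Z^2\ge|Z|$. □

Our main theorem shows that lowering the exponent $1/4$ requires size exponential in a power of $n$, even with semidefinite constraints.

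**Theorem 3.1 (Optimality of the exponent 1/4)** *For every $\varepsilon\in\,]0,1/4[$ there is $\delta>0$ such that the following holds for all large $n$. Let $\mathcal S\subseteq\mathcal R_n$ have a semidefinite representation of size at most $2^{n^\delta}$. Then there are an acyclic lane set $L$ and a positive vector $x^0\in\mathcal P(L)$ such that no $(x,Y)\in\mathcal S$ satisfies*
$$x\le n^{1/4-\varepsilon}x^0,\qquad Y\le2^{n^\delta}\mathbf 1_L. \tag{7}$$
*In particular, $\mathcal S$ achieves no factor $\Gamma\le n^{1/4-\varepsilon}$.*

**Proof** **(Choosing the parameters)** Fix an integer $m>10$ with $(m/2-5)/(2m+2)\ge1/4-\varepsilon$. Put
$$\mu_j:=\ell^{\,129\cdot6^{m-j}}\quad(j=1,\ldots,m),\qquad Q:=\mu_1^6,$$
where $\ell$ is the largest integer with $Q^{2m+1}\le n$. For large $n$, we have
$$n\le Q^{2m+2},\qquad1+\sum_j\mu_j\le Q,\qquad\Gamma_0:=n^{1/4-\varepsilon}\le Q^{m/2-5}.$$
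Thus $n$ is bounded by a fixed power of $\ell$. Choose $\delta>0$, depending only on $m$, with $n^\delta\le\sqrt\ell$, and put $\Lambda:=2^{n^\delta}$.

**(Building a layered network)** Let $V_0$ consist of one store, the *hub*, and let the layer $V_j$ have $\mu_jQ^{2j}$ stores for $1\le j\le m$. Then
$$|V_0\cup\cdots\cup V_i|\le Q^{2i+1},\qquad i\le m. \tag{8}$$
Let $x^0_v:=Q^{3-j}$ for $v\in V_j$, $0\le j\le m$. Any remaining stores are isolated and have stock $1$.

The slots are the triples $a=(w,i,r)$ with $w\in V_j$, $1\le i<j\le m$ and $1\le r\le\ell$. We set $\Omega_a:=V_i$. Given $\omega=(J,h_J)$, each slot $a=(w,i,r)\in J$ opens the lane $(h_a,w)$. In addition, the hub has a lane to every other store of the layers. Let $L^\omega$ be the resulting acyclic lane set, and let $Y^\omega$ count its lanes with multiplicity.

**(Verifying robust feasibility)** Call $\omega$ *expanding* if, for each $1\le i<m$, every set of $Q^{2i}$ stores in layers above $V_i$ receives lanes from at least $Q^{2i-1}$ stores of $V_i$.

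Fix such a set of stores and a set $C\subseteq V_i$ of size $Q^{2i-1}$. Each of the $\ell Q^{2i}$ relevant slots independently opens a lane from $V_i\setminus C$ with probability at least $e^{-1/\ell}(1-1/Q)\ge1/2$. There are at most $n^{2Q^{2i}}$ choices of the two sets. Hence, for large $n$,
$$\mathbb P(\omega\text{ is not expanding})\le\sum_{i=1}^{m-1}\big(n^22^{-\ell}\big)^{Q^{2i}}\le2^{-\ell}. \tag{9}$$

We claim that $x^0\in\mathcal P(L^\omega)$ for every expanding $\omega$. Isolated stores cover their own demand, so consider a non-empty closed set $Z$ inside the layers. It contains the hub, whose stock $Q^3$ suffices if $|Z|<2Q^3$.

Otherwise, $2Q^{2i+1}\le|Z|<2Q^{2i+3}$ for some $1\le i<m$. By (8), $Z$ has at least $Q^{2i}$ stores above $V_i$. Being closed, it contains at least $Q^{2i-1}$ stores of $V_i$. Thus $x^0(Z)\ge Q^{i+2}\ge\sqrt{|Z|}$, as claimed.

**(Selecting the inequalities)** For $j\ge1$, partition $V_j$ into $\mu_jQ^j$ groups of $Q^j$ stores. An element $b\in\mathcal B$ picks one store from every group of every layer. Let $Z_b$ consist of these stores and the hub. Then
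$$|Z_b|\ge Q^m,\qquad x^0(Z_b)=Q^3\Big(1+\sum_j\mu_j\Big)\le Q^4 .$$
So the number $\gamma:=\sqrt{|Z_b|}-\Gamma_0x^0(Z_b)$, which does not depend on $b$, is at least $1$.

For $a=(w,i,r)$, let $\Omega_a^b:=V_i\cap Z_b$ if $w\in Z_b$, and $\Omega_a^b:=V_i$ otherwise. Then $\nu(\omega,b)$ is the number of lanes entering $Z_b$, counted with multiplicity. Put
$$p(\omega):=(\Gamma_0x^0,\Lambda Y^\omega),\qquad\varphi_b:=\big(\kappa_{Z_b}-\sqrt{|Z_b|}\big)/\gamma,\qquad\mathcal S^+:=\mathcal S+\mathbb R_+^{n^2}.$$
The set $\mathcal S^+\subseteq\mathcal R_n$ has a representation of size at most $2^{n^\delta}+n^2$, and each $\varphi_b$ is non-negative on it. Condition (a) of Theorem 2.1 holds with $\lambda=\Lambda/\gamma$. Condition (c) holds for large $n$, because $n^\delta\le\sqrt\ell$ and $\sum_a|\Omega_a|\le\ell mn^2$.

**(Bounding the overlaps)** The number $X_i:=|V_i\cap Z_b\cap Z_{b'}|$ is binomial with mean $\mu_i$. For $a=(w,i,r)$, we have $\theta_a=0$ unless $w\in Z_b\cap Z_{b'}$, in which case
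$$\theta_a=\frac{Q^{2i}X_i}{|V_i|}-1=\frac{X_i}{\mu_i}-1.$$
Therefore
$$\Theta:=\sum_a|\theta_a|=\ell\sum_{1\le i<j\le m}X_j\Big|\frac{X_i}{\mu_i}-1\Big| .$$
By Chernoff's inequality, $|X_i-\mu_i|\le\mu_i^{2/3}$ holds for all $i$, except with probability at most $2me^{-\ell^{43}/3}$. Since $\mu_i\ge\mu_j^6$ for $i<j$, each summand is then at most $2\mu_j\mu_i^{-1/3}\le2/\mu_m$, and so $\Theta\le1/2$.

In all cases, $\Theta\le n^3$. The sum in (b) is at most $\sum_{k=0}^d\Theta^k$, so its expectation is at most
$$2+4m\,e^{-\ell^{43}/3}n^{3d}\le4.$$
The last inequality holds for large $n$ because $d\log n=O(\ell^{42}\log\ell)$.

Theorem 2.1 and (9) now provide an expanding $\omega$ with $p(\omega)\notin\mathcal S^+$. Take $L:=L^\omega$. A pair in $\mathcal S$ satisfying (7) would be dominated by $p(\omega)$, which is impossible. Finally, $(x^0,\sqrt n\,\mathbf 1_L)\in\mathcal R_n$, and its multiple by any $\Gamma\le\Gamma_0$ satisfies (7). This proves the last assertion. □

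The same loss appears in the optimal storage cost.

**Corollary 3.1 (Loss in storage cost)** *In the setting of Theorem 3.1, there is $c\ge0$ with $c^\top x^0>0$ such that*
$$\inf\big\{c^\top x:\ (x,Y)\in\mathcal S,\ Y\le2^{n^\delta}\mathbf 1_L\big\}\ \ge\ n^{1/4-\varepsilon}c^\top x^0\ \ge\ n^{1/4-\varepsilon}\min_{x\in\mathcal P(L)}c^\top x .$$

**Proof** Let $C$ be the set of vectors that dominate some $x$ feasible on the left. If $C$ is empty, then any positive $c$ works. Otherwise, $C$ is convex, is closed under increasing coordinates, and omits $n^{1/4-\varepsilon}x^0$. A separating hyperplane gives a non-zero $c\ge0$ satisfying the first inequality. The other assertions hold because $x^0$ is positive and lies in $\mathcal P(L)$. □

**Remark 3.1** The bound $2^{n^\delta}$ on the open lanes does not restrict a decision rule whose stock satisfies (7), since no feasible shipment on an acyclic network exceeds $\sum_ix_i+\sqrt n$. Also, Proposition 3.1 with $k=\lceil n^{4\varepsilon}\rceil$ shows that Theorem 3.1 fails for $\delta>4\varepsilon$, so $\delta$ must tend to zero with $\varepsilon$.

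## 4 Lot-Sizing Problems on a Fixed Network

Theorem 3.1 concerns one formulation that is used for all networks. In this section, the network is fixed first, and the formulation has only to describe the stocks.

Let $k=2^r$. The network $L_k$ has a hub, $k^2$ depots, and one customer for each ordered pair $(v,w)$ of depots, so that $n=k^4+k^2+1$. The hub has a lane to each depot, and the customer $(v,w)$ receives lanes from $v$ and $w$. As before, all $n$ stores face uncertain demand.

**Theorem 4.1 (Lower bound for a fixed network)** *For every $\varepsilon\in\,]0,1/16[$ there is $\delta>0$ such that, for all large $k=2^r$, no safe approximation of $\mathcal P(L_k)$ with a semidefinite representation of size at most $2^{n^\delta}$ achieves a factor $\Gamma\le n^{1/16-\varepsilon}$.*

**Proof** Put $\delta:=\varepsilon/400$, $\ell:=\lfloor k^{\varepsilon/43}\rfloor$ and $s:=\lfloor k^{3/2-\varepsilon}\rfloor$. Suppose that $\mathcal S$ is such an approximation and achieves such a factor $\Gamma$.

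**(Constructing random stocks)** Give each customer $r$ slots with $\Omega_a:=\{0,1\}$. Let $x^\omega$ equal $\ell\sqrt k$ at the hub and $\ell/\sqrt k$ at each depot. At a customer, let it equal the number of that customer's slots $a\in J$ with $h_a=1$. The customers have zero stock independently, each with probability
$$\big(1-e^{-1/\ell}/2\big)^r\le2^{-r}(1+1/\ell)^r\le2/k.$$

If $z$ is at least six times the mean of a binomial variable, then Chernoff's inequality bounds the probability that the variable reaches $z$ by $2^{-z}$. Hence, except with probability at most $\sum_{j\ge1}k^{2j}2^{-\ell^2j}\le2^{-\ell}$, every set of $j$ depots spans at most $12j^2/k+\ell^2j$ customers with zero stock.

In that event, a non-empty closed set $Z$ contains the hub. If it has $j$ depots and $j'$ customers with positive stock, then
$$\sqrt{|Z|}\le\sqrt{1+j+12j^2/k+\ell^2j}+j'\le\ell\big(\sqrt k+j/\sqrt k\big)+j'\le x^\omega(Z).$$
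So $x^\omega\in\mathcal P(L_k)$. With $p(\omega):=\Gamma x^\omega$, we obtain
$$\mathbb P\big(p(\omega)\notin\mathcal S\big)\le2^{-\ell}. \tag{10}$$

**(Selecting the inequalities)** Partition the depots into $k$ groups of size $k$. Let $b=(T,C)$, where $T$ contains one depot from each group and $C\subseteq T\times T$ consists of $s$ customers. The set $Z_b$ formed by the hub, $T$ and $C$ is closed. Since $2\Gamma\ell\sqrt k\le4k^{3/4-3\varepsilon}$, we have
$$\gamma:=\sqrt{1+k+s}-2\Gamma\ell\sqrt k\ge1$$
for large $k$.

Let $\Omega_a^b:=\{0\}$ for the slots of the customers in $C$, and $\Omega_a^b:=\{0,1\}$ for all other slots. The functions $\varphi_b(x):=(x(Z_b)-\sqrt{|Z_b|})/\gamma$ are non-negative on $\mathcal S$. They satisfy condition (a) of Theorem 2.1 with $\lambda=\Gamma/\gamma$. Condition (c) holds for large $k$, since $n^\delta\le2k^{\varepsilon/100}\le\ell/10$ and the other two quantities are polynomial in $\ell$.

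**(Bounding the overlaps)** Let $b'=(T',C')$. Then $\theta_a=1$ on the slots of $C\cap C'$ and $\theta_a=0$ elsewhere. The sum in (b) is thus at most $\min\{k^{|C\cap C'|},n^{2d}\}$.

Put $X:=|T\cap T'|$. Given $T$, a fixed set $D\subseteq T\times T$ lies in $C$ with probability at most $(s/k^2)^{|D|}$. Therefore
$$\mathbb E\big[k^{|C\cap C'|}\,\big|\,T,T'\big]\le\sum_{D\subseteq(T\cap T')^2}(k-1)^{|D|}(s/k^2)^{2|D|}\le\big(1+k^{-2\varepsilon}\big)^{X^2},$$
which is at most $e$ if $X\le k^\varepsilon$. Moreover, $\mathbb E\,2^X=(1+1/k)^k\le e$, so $\mathbb P(X>k^\varepsilon)\le e\,2^{-\ell^{43}}$. The expectation in (b) is at most
$$e+e\,2^{-\ell^{43}}n^{2d}\le4$$
for large $k$. Theorem 2.1 now contradicts (10). □

The points $p(\omega)$ in this proof lie in $[0,n]^n$. Taking $\Gamma=1$, we conclude that the feasible set of (UL) itself needs a semidefinite representation of size $2^{n^{\Omega(1)}}$ when $\tau=0$ on $L_k$, $\tau=1$ elsewhere, and all $M_i\ge n$.

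## 5 Conclusion and Future Work

We have determined how far the semidefinite approach to lot-sizing under ball uncertainty can be improved when one formulation has to cover all directed networks. The loss of order $n^{1/2}$ incurred by affine rules can be reduced to $n^{1/4}$ by a compact linear program, and any smaller exponent requires a semidefinite formulation of size $2^{n^{\Omega(1)}}$.

Three questions remain. For polynomial-size formulations designed for a single network, our results place the optimal exponent only between $1/16$ and $1/4$. Our proof of Theorem 3.1 gives $\delta=2^{-O(1/\varepsilon)}$, whereas Proposition 3.1 shows only that $\delta\le4\varepsilon$. Finally, our constructions use one-way lanes and give no lower bound for symmetric transport costs.
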